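# A Direct Proof of the Hardness of Square Biclustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A short reduction from CLIQUE shows that finding the largest square submatrix with mean squared residue at most $\delta$ is NP-hard, for every fixed $\delta\ge 0$. This proves the hardness theorem of Cheng and Church (2000) without assuming the hardness of the balanced biclique problem. The reduction uses a scaled incidence matrix padded with zeros, and the only fact needed about the score is an identity among four residues.

**Keywords:** biclustering, mean squared residue, NP-hardness

## Introduction

An expression matrix records the activity of genes under a number of conditions. Genes that are regulated together may agree under only some of the conditions, so rows and columns have to be selected at the same time. Cheng and Church (2000) scored such a selection by its *mean squared residue*, which measures how far a submatrix is from a sum of row effects and column effects. Their Theorem 1 states that finding a largest square submatrix with score at most $\delta$ is NP-hard. This is their justification for greedy search, and it is the main subject of this article.

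The only earlier argument we know for the theorem has two stages. The first, due to Johnson (1987), reduces CLIQUE to the balanced biclique problem. The second, due to Cheng and Church, encodes the edges of a bipartite graph by $0$ and the non-edges by $2ij$. It then chooses a threshold depending on the target size, on the basis of two score computations stated without proof.

The second stage is not correct as printed. Take two vertices on each side and the single edge $(1,1)$. The resulting matrix is

$$\begin{pmatrix}0&4\\4&8\end{pmatrix}.$$

Its rows differ by a constant, so its score is zero and it meets every threshold. Yet the graph has no $2\times2$ biclique. This example does not exclude a repair of that encoding, but it shows the difficulty: a submatrix can have a low score without being constant.

We avoid the difficulty by padding with so many zero rows and columns that every large submatrix must contain one of each. A low score then forces all its elements to be small. The same padding also makes the desired submatrix square, so a single reduction replaces both stages.

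Several ingredients come from earlier work. Recognizing a $k$-clique as $\binom k2$ edges on $k$ vertices, by means of the incidence matrix, is Johnson's idea; see Otachi and Toyoda (2026, Lemma 3.3) for a recent account. To our recollection, its form in terms of deleted rows and columns appears in Kuo and Fuchs (1987). The alternating sum over a $2\times2$ submatrix is a standard test of additivity, used in biclustering by Wang *et al.* (2002). In hardness proofs for other matrix problems, Biggs, Ghodsi, and Vavasis (2008) use $2\times2$ obstructions, and Vandaele (2026) uses an added row and column to determine a rank-one term. Our contribution is the use of one zero border both to control the residue score and to balance the sides.

The next section proves the theorem, assuming only the NP-hardness of CLIQUE. A separate short section derives the other two theorems of Cheng and Church, on node deletion and node addition.

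## Methods

**Definition 1.** Let $A=(a_{ij})$ be a real matrix, and let $I$ and $J$ be non-empty sets of rows and columns. Write $a_{iJ}$ for the mean of row $i$ over $J$, $a_{Ij}$ for the mean of column $j$ over $I$, and $a_{IJ}$ for the mean over $I\times J$. The *residues* and the *score* of the submatrix $(I,J)$ are

$$r_{ij}=a_{ij}-a_{iJ}-a_{Ij}+a_{IJ},\qquad H(I,J)=\frac1{|I||J|}\sum_{i\in I,\,j\in J}r_{ij}^2. \tag{1}$$

The submatrix is a *$\delta$-bicluster* if $H(I,J)\le\delta$. It is *square of side $s$* if $|I|=|J|=s$. □

An all-zero submatrix has score zero. The following lemma is an approximate converse.

**Lemma 1.** If a square $\delta$-bicluster of side $s$ has a zero row and a zero column, then each of its elements has absolute value at most $4s\sqrt\delta$.

*Proof.* Let $p$ be the zero row and $q$ the zero column. The means in (1) cancel in an alternating sum, so

$$a_{ij}=a_{ij}-a_{iq}-a_{pj}+a_{pq}=r_{ij}-r_{iq}-r_{pj}+r_{pq}. \tag{2}$$

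The squared residues add up to at most $s^2\delta$, so each residue has absolute value at most $s\sqrt\delta$. □

The CLIQUE problem asks whether a given simple graph has $k$ pairwise adjacent vertices, for a given $k$. It is NP-complete (Karp, 1972).

**Theorem 1.** For every fixed $\delta\ge0$, it is NP-hard to find a square $\delta$-bicluster of largest side in a given integer matrix.

*Proof.* Let $(G,k)$ be an instance of CLIQUE with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$. We may assume $2\le k\le n$ and $m\ge\binom k2$, since other instances are trivial. Fix an integer $c>\sqrt\delta$, and put

$$K=n+m,\qquad t=m-\binom k2 .$$

Let $A$ have $K+k$ rows and $K+t$ columns, with

$$a_{ij}=\begin{cases}8cK&\text{if } j\le m\text{ and } i \text{ is an endpoint of } e_j,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

This matrix can be built in polynomial time. We show that $G$ has a $k$-clique if and only if $A$ has a square $\delta$-bicluster of side at least $K$.

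Given a $k$-clique, delete the $k$ rows of its vertices and the $t$ columns of the edges not contained in it. What remains is a $K\times K$ zero matrix.

Conversely, let $(I,J)$ be a square $\delta$-bicluster of side $s\ge K$. Since $s>n$ and $s>m$, it has a row of index above $n$ and a column of index above $m$, and both are zero. Since $s\le K+k\le2K$, Lemma 1 bounds its elements by $8K\sqrt\delta<8cK$. Hence they are all zero.

Now $J$ omits at most $t$ columns, so it includes the columns of at least $\binom k2$ edges. All endpoints of these edges lie among the rows omitted by $I$, of which there are at most $k$. At least $\binom k2$ edges on at most $k$ vertices form a $k$-clique. □

Hardness with $\delta$ as part of the input follows, since any fixed rational $\delta$ is a special case.

## Node Deletion and Addition

Theorems 2 and 3 of Cheng and Church identify rows that can be removed or added without harming the score. Their proofs rest on the fact that the mean minimizes a sum of squared deviations. Applying that fact once, directly to the residues, gives both theorems.

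Fix $(I,J)$. Define $r_{ij}$ by (1) for every row $i$ of $A$, whether or not it is in $I$, and let

$$d(i)=\frac1{|J|}\sum_{j\in J}r_{ij}^2. \tag{4}$$

**Theorem 2.** Removing a non-empty set of rows $i\in I$, each with $d(i)>H(I,J)$, lowers the score. Adding a set of rows $i\notin I$, each with $d(i)\le H(I,J)$, does not raise the score, and lowers it if one of these inequalities is strict. The same holds for columns.

*Proof.* Let $I'$ be any non-empty set of rows, and let $r_{I'j}$ be the mean of $r_{ij}$ over $i\in I'$. The residues of $(I',J)$ are

$$a_{ij}-a_{iJ}-a_{I'j}+a_{I'J}=r_{ij}-r_{I'j}.$$

Subtracting the mean of a column does not increase its sum of squares, so

$$H(I',J)\le\frac1{|I'|}\sum_{i\in I'}d(i). \tag{5}$$

For $I'=I$, equality holds by definition. Removing above-average terms leaves at least one term and lowers the average. Adding terms that are at most the average does not raise it, and lowers it if one of them is smaller. Thus (5) gives the claims for rows, and transposition gives them for columns. □

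The word "decreasing" in their Theorem 3 has to be read in this weak sense, as in their Lemma 3. For example, adding a zero row to a zero submatrix leaves the score unchanged.

## Discussion

The proof of Theorem 1 consists of identity (2) and one count of edges. It needs no intermediate NP-hard problem, no formula for the score of a special matrix, and no analysis of low-scoring patterns among the elements $2ij$. The threshold is fixed in advance, and the matrix has only two distinct values.

The argument is also short when started where Cheng and Church start, from the balanced biclique problem. Given a bipartite graph with $N$ vertices on each side, write $0$ for an edge and $8cN$ for a non-edge, and append $N$ zero rows and $N$ zero columns. By Lemma 1, every square $\delta$-bicluster of side greater than $N$ is zero. So for $K\ge1$, one of side at least $N+K$ exists exactly when the graph has a $K\times K$ biclique.

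The non-zero value in (3) is linear in the size of the graph, so the problem remains NP-hard when the elements are written in unary. For $\delta=0$ that value can be replaced by $1$. For fixed $\delta>0$ the reduction needs a value that grows with the instance, and it makes no claim about matrices whose elements are bounded by a constant.
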